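\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\En}{\mathcal{E}}

\title{Convergence rates of the Dirichlet--Neumann iteration for coupled heat equations on high aspect ratio grids in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the Dirichlet--Neumann iteration for two linear heat equations with different constant coefficients. They are discretized by implicit Euler, with two-point finite volumes in the fluid, finite elements in the structure and matching interface nodes. Monge and Birken computed the convergence rate in 1D and left open the multidimensional case with high aspect ratio. For Cartesian grids and multilinear elements on two unit cubes, we give all eigenvalues of the iteration matrix in closed form, in any dimension $d$. The rate is at most $3^{d-1}$ times the larger of the conductivity ratio and the effusivity ratio, for every time step and aspect ratio, and this constant is optimal. We then treat Lipschitz polygons and polyhedra with unstructured boundary layer grids that are quasi-uniform along the interface. There, we bound the spectral radius from above and below by the same explicit expression, up to constants independent of the time step, the mesh widths, the aspect ratio and the materials. If the wall flux is extrapolated, the lower bound requires the aspect ratio to exceed a fixed threshold.
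\end{abstract}

\noindent\textit{Keywords:} Conjugate Heat Transfer, Dirichlet--Neumann Iteration, Finite Volumes, Finite Elements, Boundary Layer Grids, Spectral Radius

\section{Introduction}

In a partitioned simulation of thermal fluid structure interaction, a fluid code and a structure code exchange data at their common wall. The fluid code receives a temperature and returns a heat flux, from which the structure code computes a new temperature. This is the Dirichlet--Neumann iteration of domain decomposition \cite{QV,TW}. Each sweep calls both codes, so its convergence rate determines the cost of a time step.

The two discretizations are usually quite different. The structure is treated by finite elements (FEM) on well shaped cells. The fluid is treated by finite volumes (FVM) on cells that can be thousands of times thinner than they are long, and its wall flux is often obtained from a one-sided difference. One would like to know how the rate depends on this aspect ratio, on the time step and on the materials.

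Henshaw and Chand \cite{HC} found the rate for a flat interface with space kept continuous. The fully discrete FVM--FEM coupling was analyzed by Monge and Birken \cite{MB}, whose work is the starting point of this paper. They expressed the 1D rate through finite trigonometric sums and discussed its limits. In 2D, they reported an approximation for aspect ratio one, and they observed numerically that the 1D formula remains a good estimator. They left the analysis of high aspect ratios in 2D open.

Later, G\"ortz and Birken \cite{GB} showed that the rate for steady 1D problems does not depend on the mesh. Meisrimel, Monge and Birken \cite{MMB} derived optimal relaxation parameters from a 1D FEM--FEM formula. For the waveform relaxation variant, there are continuous and time discrete estimates by Birken, Gander, Kotarsky and Lu \cite{BGKL}. Birken and Kotarsky \cite{BK} obtained fully discrete ones for finite differences with two mesh widths, by solving the difference equations exactly. These analyses are all one-dimensional. The classical multidimensional theory \cite{QV,TW}, and its parabolic counterpart with time step dependent trace norms \cite{Dryja,Pen}, concern symmetric Schur complements on shape regular grids. Here the fluid grid is not shape regular, and the one-sided flux makes its interface matrix nonsymmetric in general.

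We present two results for the multidimensional FVM--FEM coupling. Theorem~\ref{thm:cart} concerns Cartesian grids with multilinear elements. It gives the whole spectrum in closed form and an optimal bound that is independent of the aspect ratio. Its 1D case contains the formula of \cite{MB}, up to a scaling of the interface equation, and corrects the spatial limit stated there.

Our main result, Theorem~\ref{thm:main}, concerns Lipschitz polygons and polyhedra of unit size with unstructured boundary layer grids, as specified in (G1)--(G4) below. Let the wall cells of the fluid have length of order $H$ and height of order $h\le H$. Let $\lambda_m$ be the conductivities and $D_m$ the diffusivities, with $m=1$ for the fluid, and set $\delta_m=\sqrt{D_m\Delta t}$. We show that the spectral radius lies between two constant multiples of
\begin{equation}\label{eq:R}
R=\frac{\lambda_1}{\lambda_2}\left(\frac{\kappa_1}{\kappa_2}+\frac{\delta_2^2}{\delta_2^2+H^2}\right),
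\qquad \kappa_1=1+\frac1{h+\delta_1},\qquad \kappa_2=1+\frac1{\delta_2}+\frac{H}{\delta_2^2}.
\end{equation}
For an extrapolated wall flux, the lower bound is proved when $H/h$ exceeds a fixed threshold. The first term of $R$ has the size of the 1D rate. The second comes from errors that oscillate along the wall, and it tells us when the 1D rate fails as an estimator.

The paper is organized as follows. Section~\ref{sec:model} contains the model problem and the iteration. Cartesian grids are analyzed in Section~\ref{sec:cart} and unstructured grids in Section~\ref{sec:gen}. In Section~\ref{sec:ex}, the results are evaluated for air, water and steel.

\section{A Model Problem}\label{sec:model}

\subsection{Coupled Heat Equations}

Let $\Omega_1,\Omega_2\subset\mathbb R^d$ be disjoint bounded domains with interface $\Gamma=\partial\Omega_1\cap\partial\Omega_2$ and outer normals $\mathbf n_m$. For given initial data, we consider
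\begin{equation}\label{eq:model}
\begin{aligned}
\alpha_m\partial_tu_m-\lambda_m\Delta u_m&=0\ \text{ in }\Omega_m,& u_m&=0\ \text{ on }\partial\Omega_m\setminus\Gamma,\quad m=1,2,\\
u_1&=u_2\ \text{ on }\Gamma,\quad& \lambda_1\partial_{\mathbf n_1}u_1+\lambda_2\partial_{\mathbf n_2}u_2&=0\ \text{ on }\Gamma .
\end{aligned}
\end{equation}
The volumetric heat capacities $\alpha_m$ and the conductivities $\lambda_m$ are positive constants, and $D_m=\lambda_m/\alpha_m$. In time, we use implicit Euler with step $\Delta t$. The length $\delta_m=\sqrt{D_m\Delta t}$ is the depth that heat penetrates in one step. The quantity $\sqrt{\alpha_m\lambda_m}$ is the effusivity, and we write
\[
\gamma=\max\left\{\frac{\lambda_1}{\lambda_2},\ \sqrt{\frac{\alpha_1\lambda_1}{\alpha_2\lambda_2}}\right\}
=\frac{\lambda_1}{\lambda_2}\max\left\{1,\frac{\delta_2}{\delta_1}\right\}.
\]
By linearity, the iteration error within a step solves the equations with zero data from the previous step. We only work with these error equations.

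\subsection{Semidiscrete Rate}

For $z>0$, the minimum of $\int_0^1 (v'^2+zv^2)\,dx$ subject to $v(0)=1$, $v(1)=0$ is
\[
b(z)=\sqrt z\coth\sqrt z ,
\]
and this is also the flux $-v'(0)$ of the minimizer. For two unit intervals, the semidiscrete rate of \cite{HC} is therefore
\begin{equation}\label{eq:beta}
\beta=\frac{\lambda_1\,b(\delta_1^{-2})}{\lambda_2\,b(\delta_2^{-2})}.
\end{equation}
Note that $b(z)$ increases and $b(z)/\sqrt z$ decreases with $z$.

\subsection{Space Discretization}

Both grids have the same nodes on $\Gamma$. Those not on the relative boundary of $\Gamma$ carry the $n\ge1$ interface unknowns $g=(g_p)$.

In $\Omega_1$ we use a vertex centered FVM with control volumes $V_i$ and transmissibilities $\tau_{ij}=\tau_{ji}\ge0$. Typically, $\tau_{ij}$ is the area of the face between $V_i$ and $V_j$ divided by the distance of the nodes. With $I$ the set of interior nodes, the Dirichlet problem is
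\begin{equation}\label{eq:fv}
\delta_1^{-2}|V_i|u_i+\sum_j\tau_{ij}(u_i-u_j)=0\quad(i\in I),\qquad u=g\text{ on }\Gamma,\qquad u=0\text{ on }\partial\Omega_1\setminus\Gamma .
\end{equation}
Let $p'$ and $p''$ be the first two nodes on the grid line that leaves the wall at $p$. The heat flux through the wall face of $p$ is $\lambda_1(Qg)_p$, where
\begin{equation}\label{eq:Q}
(Qg)_p=(1+\theta)\,\tau_{pp'}(g_p-u_{p'})-\theta\,\tau_{p'p''}(u_{p'}-u_{p''})
\end{equation}
and $\theta\in[0,1]$ is the same for all $p$. For $\theta=0$ this is the first order difference, and for $\theta>0$ two face fluxes are extrapolated to the wall. On a Cartesian grid of normal width $h$, the choice $\theta=1/2$ gives the face area times $(3g_p-4u_{p'}+u_{p''})/(2h)$. This is the second order difference used in \cite{MB}.

In $\Omega_2$ we use conforming finite elements with the consistent mass matrix. Their Schur complement $S$ is the symmetric positive definite matrix given by
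\begin{equation}\label{eq:S}
g^TSg=\min_v\En_2(v),\qquad \En_2(v)=\|\nabla v\|^2+\delta_2^{-2}\|v\|^2 .
\end{equation}
Here $\|\cdot\|$ is the $L^2$ norm on the subdomain, and $v$ runs over the finite element functions that equal $g$ on $\Gamma$ and vanish on $\partial\Omega_2\setminus\Gamma$.

\subsection{Dirichlet--Neumann Iteration}\label{sec:dn}

One sweep solves \eqref{eq:fv} with data $g^\nu$ and then the Neumann problem $\lambda_2Sg^{\nu+1}=-\lambda_1Qg^\nu$. The iteration matrix is
\begin{equation}\label{eq:Sigma}
\Sigma=-\frac{\lambda_1}{\lambda_2}S^{-1}Q,
\end{equation}
and the convergence rate is its spectral radius $\rho(\Sigma)$. We write $\|\Sigma\|_S$ for the operator norm induced by $(g^TSg)^{1/2}$.

The scaling of the interface equation needs a comment. In \cite{MB}, by which we always mean the arXiv version of May 2017, the FEM part of this equation is the flux divided by the mesh width $\Delta x_2$, and the FVM part is the flux divided by $\Delta x_1$. The fluid flux is thus weighted by $r=\Delta x_2/\Delta x_1$, and the iteration matrix there is $r\Sigma$. We use equal weights, as the flux condition in \eqref{eq:model} requires. To pass to the scaling of \cite{MB}, multiply all eigenvalues and norms of $\Sigma$ by $r$.

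\section{Convergence Analysis on Cartesian Grids}\label{sec:cart}

In this section, $d\ge1$, $\Omega_1=(-1,0)\times(0,1)^{d-1}$ and $\Omega_2=(0,1)^d$. The mesh width normal to the wall is $h_m=1/n_m$ in $\Omega_m$, and the tangential width is $H=1/N$, with integers $n_1,n_2,N\ge2$. We use the standard $(2d+1)$-point FVM, $\theta=1/2$ and multilinear elements. The approach is separation of variables, as in \cite{BW}, followed by an exact solution of the recurrences, as in \cite{BK}.

\subsection{The Normal Direction}

For $z\ge0$, let $u_0=1$, $u_{n_1}=0$ and $u_{j-1}-2u_j+u_{j+1}=h_1^2z\,u_j$ for $0<j<n_1$. We define
\[
s_1(z)=\frac{3-4u_1+u_2}{2h_1},\qquad s_2(z)=\min_v\int_0^1(v'^2+zv^2)\,dx,
\]
where $v$ is piecewise linear with mesh width $h_2$, $v(0)=1$ and $v(1)=0$. Both functions equal $1$ at $z=0$.

Let $z>0$ and define $\varphi>0$ by $\cosh\varphi=1+h_1^2z/2$. Then $u_j=\cosh j\varphi-\coth(n_1\varphi)\sinh j\varphi$, and the double angle formulas give
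\begin{equation}\label{eq:s1}
s_1(z)=\frac1{h_1}\left[\frac{h_1^4z^2}{4}+\left(1-\frac{h_1^2z}{2}\right)\sinh\varphi\,\coth(n_1\varphi)\right].
\end{equation}
The element matrix for $s_2$ has diagonal entries $a=1/h_2+h_2z/3$ and off-diagonal entries $-e$, where $e=1/h_2-h_2z/6$. Put $w=\sqrt{a^2-e^2}$ and $\zeta=e/(a+w)$. The minimizer has the nodal values $v_j=(\zeta^j-\zeta^{2n_2-j})/(1-\zeta^{2n_2})$, and $s_2=a-ev_1$. Since $e\zeta=a-w$, we obtain
\begin{equation}\label{eq:s2}
s_2(z)=w\,\frac{1+\zeta^{2n_2}}{1-\zeta^{2n_2}},\qquad w=\sqrt{z+\frac{h_2^2z^2}{12}},\qquad \zeta=\frac{1-h_2^2z/6}{1+h_2^2z/3+h_2w}.
\end{equation}
The key property is that the two discretizations err in opposite directions.

\begin{lemma}\label{lem:1d}
For all $n_1,n_2\ge2$, the following holds.
\begin{enumerate}
\item[(a)] The functions $s_m(z)$ increase and the functions $s_m(z)/z$ decrease on $(0,\infty)$.
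\item[(b)] For $z>0$ we have $1\le s_1(z)\le b(z)\le s_2(z)$, and $s_m(z)\to b(z)$ as $h_m\to0$.
\item[(c)] For $\delta>0$, the quotients
\[
\frac{s_1(\delta^{-2})}{1+1/(h_1+\delta)}\qquad\text{and}\qquad\frac{s_2(\delta^{-2})}{1+1/\delta+h_2/\delta^2}
\]
lie between two positive absolute constants.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expanding in the discrete sine basis, as in \cite{MB}, gives
\begin{equation}\label{eq:sum}
4u_1-u_2=4h_1\sum_{i=1}^{n_1-1}\frac{\sin^2(i\pi h_1)\,(2-\cos(i\pi h_1))}{h_1^2z+2-2\cos(i\pi h_1)} .
\end{equation}
Hence $s_1$ is increasing and concave. So is $s_2$, being a minimum of increasing affine functions. Concavity and $s_m(0)=1$ imply that $s_m(z)/z$ decreases.

(b) The limits follow from \eqref{eq:s1} and \eqref{eq:s2}, and $s_1\ge1$ follows from (a). We have $s_2\ge b$ because the minimum is taken over fewer functions. It remains to show $s_1\le b$. Put $t=h_1\sqrt z=2\sinh(\varphi/2)\ge\varphi$. The claim is
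\[
\tfrac14t^4+\left(1-\tfrac12t^2\right)\sinh\varphi\,\coth(n_1\varphi)\le t\coth(n_1t).
\]
If $t^2\ge2$, replacing $\coth(n_1\varphi)$ by $1$ does not decrease the left side. With $y=\exp(-\varphi/2)\in(0,1)$, the result is $(3-4y^2+y^4)/2=t(3y-y^3)/2\le t$.

If $t^2<2$, we use $\varphi\coth(n_1\varphi)\le t\coth(n_1t)$. A comparison of power series shows that $\sinh\varphi/\varphi\le(2+\cosh\varphi)/3=1+t^2/6$. The left side divided by the right side is then at most
\[
\frac{t^3}4+\left(1-\frac{t^2}2\right)\left(1+\frac{t^2}6\right)=1-\frac{t^2}{12}\,(t^2-3t+4)<1 .
\]

(c) Let $z=\delta^{-2}$, so that $t=h_1/\delta$. The recurrence gives $s_1=(1-u_1)/h_1+h_1zu_1/2$, and $0\le u_1\le\exp(-\varphi)\le1/(1+t)$. Together with (b) and \eqref{eq:sum}, this yields
\[
\max\{1,\,1/(h_1+\delta)\}\le s_1\le\min\{1+1/\delta,\ 3/(2h_1)\},
\]
which proves the first claim. Next, $s_2\ge\max\{1,w\}$. For the upper bound, let $\ell$ be the smallest multiple of $h_2$ with $\ell\ge\min\{\delta,1\}$. The test function $\max\{0,1-x/\ell\}$ gives
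\[
s_2\le\frac1\ell+\frac{\ell}{3\delta^2}\le1+\frac1\delta+\frac{\delta+h_2}{3\delta^2}.\qedhere
\]
\end{proof}

In one dimension, $Q=s_1(\delta_1^{-2})$ and $S=s_2(\delta_2^{-2})$, so the rate is
\begin{equation}\label{eq:rho1}
\rho_{\rm 1D}=\frac{\lambda_1\,s_1(\delta_1^{-2})}{\lambda_2\,s_2(\delta_2^{-2})} .
\end{equation}
The formula of \cite{MB} is $(h_2/h_1)\rho_{\rm 1D}$. Thus \eqref{eq:s1} and \eqref{eq:s2} evaluate its sums in closed form.

\subsection{The Spectrum}

For $k\in\{1,\dots,N-1\}^{d-1}$, let $g_k$ be the vector of nodal values of $\prod_i\sin(k_i\pi x_{i+1})$. In one tangential direction, the sine vector of index $j$ is an eigenvector of the stiffness matrix and of the mass matrix. The eigenvalues are $H\xi(j)$ and $Hc(j)$, where
\[
\xi(j)=\frac4{H^2}\sin^2\frac{j\pi H}2,\qquad c(j)=\frac{2+\cos(j\pi H)}3\in\left(\tfrac13,1\right).
\]
We set
\[
\xi_k=\sum_i\xi(k_i),\qquad \eta_k=\sum_i\frac{\xi(k_i)}{c(k_i)},\qquad c_k=\prod_ic(k_i).
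\]
For $d=1$ there is a single mode, with $\xi_k=\eta_k=0$ and $c_k=1$.

\begin{theorem}\label{thm:cart}
For the Cartesian discretization of this section, the following holds for all $\Delta t$, $h_1$, $h_2$ and $H$.
\begin{enumerate}
\item[(i)] We have $\Sigma g_k=-\mu_kg_k$ and $\rho(\Sigma)=\max_k\mu_k$, where
\begin{equation}\label{eq:mu}
\mu_k=\frac{\lambda_1\,s_1(\delta_1^{-2}+\xi_k)}{\lambda_2\,c_k\,s_2(\delta_2^{-2}+\eta_k)} .
\end{equation}
\item[(ii)] We have $\rho(\Sigma)\le3^{d-1}\gamma$. If $D_1\le D_2$, this bound is the supremum of $\rho(\Sigma)$ over all time steps and mesh widths. Moreover, $\rho_{\rm 1D}\le\beta$.
\item[(iii)] Every mode satisfies
\[
\frac1{1+\delta_2^2\eta_k}\le\frac{c_k\,\mu_k}{\rho_{\rm 1D}}\le1+\delta_1^2\xi_k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Insert the product of $g_k$ and a function of the normal index into the discrete equations. In $\Omega_1$, this gives the recurrence that defines $s_1$, with $z_1=\delta_1^{-2}+\xi_k$. In $\Omega_2$, it gives $H^{d-1}c_k$ times the 1D finite element equations with $z_2=\delta_2^{-2}+\eta_k$. Hence
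\[
Qg_k=H^{d-1}s_1(z_1)g_k,\qquad Sg_k=H^{d-1}c_ks_2(z_2)g_k .
\]
The $g_k$ form a basis, so (i) follows.

(ii) By Lemma~\ref{lem:1d}(b), the monotonicity properties of $b$, and $\xi_k\le\eta_k$,
\[
c_k\mu_k\le\frac{\lambda_1b(z_1)}{\lambda_2b(z_2)}\le\frac{\lambda_1}{\lambda_2}\max\left\{1,\sqrt{z_1/z_2}\right\}\le\gamma .
\]
As $c_k\ge3^{1-d}$, this proves both inequalities. Now let $h_1,h_2\to0$ and afterwards $\Delta t\to0$. Then $c_k\mu_k$ tends to $(\lambda_1/\lambda_2)\sqrt{D_2/D_1}$, which is $\gamma$ if $D_1\le D_2$. Finally, $\min_kc_k\to3^{1-d}$ as $H\to0$.

(iii) Lemma~\ref{lem:1d}(a) gives $1\le s_m(z+y)/s_m(z)\le1+y/z$ for $y\ge0$. Apply this to the numerator and the denominator of \eqref{eq:mu}.
\end{proof}

\subsection{Asymptotics}\label{sec:asy}

In one dimension, Lemma~\ref{lem:1d} and $s_m(0)=1$ give
\begin{equation}\label{eq:limits}
\lim_{\Delta t\to0}\rho_{\rm 1D}=0,\qquad\lim_{h_1,h_2\to0}\rho_{\rm 1D}=\beta,\qquad\lim_{\Delta t\to\infty}\rho_{\rm 1D}=\frac{\lambda_1}{\lambda_2}.
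\end{equation}
The first limit is that of \cite{MB}, and the last agrees with \cite{GB}. The spatial limit stated in \cite{MB} is $r\lambda_1/\lambda_2$, which differs from ours for two reasons. The factor $r$ comes from the scaling discussed in Section~\ref{sec:dn}. The quotient $\lambda_1/\lambda_2$ comes from dropping the terms $h_m^2z$ in sums such as \eqref{eq:sum}, although for small $i$ they have the same order as $2-2\cos(i\pi h_m)$. At fixed $\Delta t$ and $r$, the formula of \cite{MB} tends to $r\beta$.

In higher dimensions, the oscillating modes matter. By Theorem~\ref{thm:cart}(iii),
\begin{equation}\label{eq:three}
\lim_{\Delta t\to0}\frac{\rho(\Sigma)}{\rho_{\rm 1D}}=\left(\frac3{2-\cos\pi H}\right)^{d-1}.
\end{equation}
Their effect also survives mesh refinement. Take $d=2$, $h_2=H$ and $k=N-1$, and let first $h_1\to0$ and then $H\to0$. Then $Hs_1\to2$, $Hs_2\to\sqrt{24}$ and $c_k\to1/3$, so $\mu_k\to\sqrt{3/2}\,\lambda_1/\lambda_2$. For $D_1=D_2$, this exceeds the semidiscrete rate, which is $\lambda_1/\lambda_2$ for every mode.

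\section{Extension of the Analysis to Unstructured Grids}\label{sec:gen}

From now on, $d\in\{2,3\}$ and the $\Omega_m$ are fixed Lipschitz polygons or polyhedra. The interface $\Gamma$ is a polygonal curve or polyhedral surface whose relative boundary is Lipschitz or empty. Both sets $\partial\Omega_m\setminus\Gamma$ have positive measure. We denote the wall distance by $y(x)=\dist(x,\Gamma)$.

We write $A\lesssim B$ if $A\le CB$, and $A\simeq B$ if $A\lesssim B\lesssim A$. The constants in the assumptions below are fixed. All other constants depend only on these and on the two domains. In particular, they do not depend on $h$, $H$, $\theta$, $\Delta t$, $\alpha_m$ or $\lambda_m$.

\subsection{Boundary Layer Grids}

Let $h$ be the smallest wall distance of an interior fluid node. We assume $h\le H\lesssim1$ and call $r=H/h$ the aspect ratio. Two fluid nodes are neighbors if $\tau_{ij}>0$. Transmissibilities between two wall nodes enter neither \eqref{eq:fv} nor \eqref{eq:Q}, and we set them to zero.

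\begin{enumerate}
\item[(G1)] \emph{Background grid.} There is a conforming, shape regular simplicial grid $\mathcal K$ of both subdomains with $\diam K\lesssim H+\dist(K,\Gamma)$ for all $K$, and $\diam K\simeq H$ if $K$ meets $\Gamma$. The structure uses linear elements on the part of $\mathcal K$ in $\Omega_2$.

\item[(G2)] \emph{Fluid grid.} The fluid nodes are the vertices of a conforming simplicial grid $\mathcal T$ of $\Omega_1$ that agrees with $\mathcal K$ on $\Gamma$. Each $T\in\mathcal T$ has $d$ edges whose unit directions have a determinant of modulus $\gtrsim1$. Moreover,
\[
\diam T\lesssim\diam K\ \text{ if $T$ meets $K\in\mathcal K$},\qquad \max_Ty\lesssim h+\min_{\text{vertices of }T}y .
\]

\item[(G3)] \emph{Scheme.} Identify nodal vectors with piecewise linear functions on $\mathcal T$. For all $u$ that vanish on $\partial\Omega_1\setminus\Gamma$, we have $\sum_{i<j}\tau_{ij}(u_i-u_j)^2\simeq\|\nabla u\|^2$. For $i\in I$, we have $|V_i|\simeq\sum_{T\ni i}|T|$.

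\item[(G4)] \emph{First layer.} There is an injective map $p\mapsto p'$ from the nodes on $\Gamma$ to the fluid nodes off $\Gamma$. If $p$ carries an unknown, then $p'\in I$ and $p'$ is the only neighbor of $p$. The neighbors of $p'$ are then $p$, one further node $p''$, and nodes $q'$ for which $pq$ is an edge of the grid on $\Gamma$. Furthermore,
\[
\tau_{p'p''}\lesssim\tau_{pp'}\simeq H^{d-1}/h,\qquad\tau_{p'q'}\lesssim hH^{d-3},\qquad|V_{p'}|\simeq hH^{d-1}.
\]
\end{enumerate}

The edge condition in (G2) is a form of the maximum angle condition \cite{Apel} and allows arbitrarily flat cells. The part of $\mathcal K$ in $\Omega_1$ is used only in the analysis. It limits how fast the fluid grid coarsens away from the wall.

The assumptions are modelled on the usual hybrid grids. There, a layer of well shaped quadrilaterals or prisms along the wall is cut into thin slices, with comparable thicknesses of consecutive slices, and the rest of the domain is filled with simplices. One obtains $\mathcal T$ by splitting the cells. For an edge of the unsplit cells, $\tau_{ij}$ has the size of the adjacent cell volume divided by the squared edge length. Then (G3) follows by writing differences along cell diagonals and wall edges as sums of differences along the other edges. In particular, the Cartesian fluid grids of Section~\ref{sec:cart} with $h_1\le H$ are admissible, and so are their geometrically graded versions with normal widths between $h$ and $H$.

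\subsection{Norms on the Interface}

We identify $g\in\mathbb R^n$ with a piecewise linear function on $\Gamma$ that vanishes on the relative boundary. Note that $n\simeq H^{1-d}$. Let $|g|_0$, $|g|_{1/2}$ and $|g|_1$ be the full norms of $L^2(\Gamma)$, $H^{1/2}_{00}(\Gamma)$ and $H^1(\Gamma)$. The second is equivalent to the $H^{1/2}(\partial\Omega_m)$ norm of the extension by zero, for either $m$. For $\kappa>0$ we set
\[
\|g\|_\kappa^2=|g|_{1/2}^2+\kappa|g|_0^2 .
\]

We use the following standard facts; see \cite{QV,TW} for background. If $v\in H^1(\Omega_m)$ vanishes on $\partial\Omega_m\setminus\Gamma$ and has trace $g$, the trace and Friedrichs inequalities give
\begin{equation}\label{eq:trace}
|g|_{1/2}\lesssim\|\nabla v\|,\qquad|g|_0^2\lesssim\|v\|\,\|\nabla v\|,\qquad\int_{\{y\le t\}}v^2\,dx\lesssim t|g|_0^2+t^2\|\nabla v\|^2\quad(t>0).
\end{equation}
For piecewise linear $g$, scaling and interpolation give
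\begin{equation}\label{eq:inv}
|g|_0^2\simeq H^{d-1}\sum_pg_p^2,\qquad|g|_{1/2}^2\lesssim|g|_0|g|_1,\qquad H^2|g|_1^2\lesssim H|g|_{1/2}^2\lesssim|g|_0^2 .
\end{equation}
Such a $g$ has an extension $W$ to $\Omega_m$ that is piecewise linear on $\mathcal K$, vanishes on $\partial\Omega_m\setminus\Gamma$ and satisfies
\begin{equation}\label{eq:W}
\|\nabla W\|\lesssim|g|_{1/2}.
\end{equation}
One can take the Scott--Zhang interpolant \cite{SZ} of the harmonic extension. Finally, $\Gamma$ lies in finitely many hyperplanes, so for any ball $U$ of radius $s$,
\begin{equation}\label{eq:vol}
|U\cap\{y\le t\}|\lesssim t\,s^{d-1}.
\end{equation}

The tangential frequencies of Section~\ref{sec:cart} are replaced by the eigenvalues $\omega_1\le\dots\le\omega_n$ of the form $|g|_{1/2}^2$ relative to $|g|_0^2$. They obey the usual Weyl type estimate.

\begin{lemma}\label{lem:weyl}
We have $\omega_j\simeq j^{1/(d-1)}$ for $1\le j\le n$. In particular, $\omega_n\simeq1/H$.
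\end{lemma}

\begin{proof}
For $t\in(0,1]$, divide $\Gamma$ into at most $Ct^{1-d}$ shape regular simplices of diameter $\lesssim t$. If $g$ has mean zero on each of them, the double integral form of the $H^{1/2}$ seminorm gives $|g|_0^2\lesssim t|g|_{1/2}^2$. By the min-max principle, $\omega_j\gtrsim1/t$ for $j>Ct^{1-d}$. Together with $\omega_1\gtrsim1$, this is the lower bound.

For the upper bound, place $j$ disjoint balls of radius $t\simeq j^{-1/(d-1)}$ in one face of $\Gamma$. Suppose $t\ge CH$ with $C$ large. Interpolate the cone functions supported on the concentric balls of radius $t/2$. The interpolants have disjoint supports and satisfy $|g|_1\lesssim|g|_0/t$, and so the same bound holds on their span. By \eqref{eq:inv} and the min-max principle, $\omega_j\lesssim1/t$. If $t<CH$, then \eqref{eq:inv} gives $\omega_j\lesssim1/H\lesssim1/t$ directly.
\end{proof}

Next we need an extension into a layer of prescribed thickness $\ell$, which in the fluid may be much smaller than $H$.

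\begin{lemma}\label{lem:ext}
Let $g\in\mathbb R^n$ and $\ell\ge h$. There is a piecewise linear $u$ on $\mathcal T$ that equals $g$ on $\Gamma$, vanishes on $\partial\Omega_1\setminus\Gamma$ and at all nodes with $y\ge\ell$, and satisfies
\[
\|\nabla u\|^2+\ell^{-2}\|u\|^2\lesssim\|g\|_{1/\ell}^2 .
\]
The same holds for the structure grid on $\Omega_2$ if $\ell\ge H$.
\end{lemma}

\begin{proof}
The structure grid satisfies (G2) with $H$ in place of $h$, so one proof covers both cases. Take $W$ from \eqref{eq:W}, put $\chi=\max\{0,1-y/\ell\}$, and let $u$ be the nodal interpolant of $\chi W$ on $\mathcal T$. It has the required nodal values. Call $T$ active if one of its vertices has $y<\ell$. The function $u$ vanishes on all other simplices. By (G2), the active ones lie in a strip $\{y\le C\ell\}$.

Let $L_T$ be the essential supremum of $|\nabla W|$ on $T$. The difference quotients of $u$ along the edges of $T$ are at most $L_T+\ell^{-1}\max_T|W|$ in modulus. By the edge condition, $|\nabla u|$ obeys the same bound up to a constant. Also,
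\[
\max_T|u|\le\max_T|W|\le|W(x)|+L_T\diam T\qquad\text{for all }x\in T .
\]
Integrating and summing, we get
\begin{equation}\label{eq:ext1}
\|\nabla u\|^2+\ell^{-2}\|u\|^2\lesssim\ell^{-2}\int_{\{y\le C\ell\}}W^2\,dx+\sum_{T\text{ active}}|T|\left(1+\frac{(\diam T)^2}{\ell^2}\right)L_T^2 .
\end{equation}
The first term is $\lesssim\|g\|_{1/\ell}^2$ by \eqref{eq:trace} and \eqref{eq:W}.

For the second term, assign to each active $T$ a simplex $K\in\mathcal K$ that meets $T$ and on which $|\nabla W|=L_T$. Its diameter $d_K$ satisfies $\diam T\lesssim d_K\lesssim H+\ell$. The simplices assigned to one $K$ lie in the strip and in a ball of radius $Cd_K$. By \eqref{eq:vol}, their total volume is $\lesssim\min\{d_K^d,\ell d_K^{d-1}\}$. Their contribution to \eqref{eq:ext1} is therefore $\lesssim(1+d_K/\ell)\int_K|\nabla W|^2\,dx$. The sum over $K$ is
\[
\lesssim(1+H/\ell)\,|g|_{1/2}^2\lesssim|g|_{1/2}^2+\ell^{-1}|g|_0^2,
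\]
where the last step uses \eqref{eq:inv}.
\end{proof}

\subsection{The Interface Matrices}

The solution of \eqref{eq:fv} minimizes
\[
\En_1(u)=\sum_{i<j}\tau_{ij}(u_i-u_j)^2+\delta_1^{-2}\sum_{i\in I}|V_i|u_i^2
\]
for its boundary values. The minimum is $g^TPg$ with a symmetric matrix $P$. By (G4), $(Pg)_p=\tau_{pp'}(g_p-u_{p'})$, so $P$ is the matrix $Q$ for $\theta=0$. Recall $\kappa_1$ and $\kappa_2$ from \eqref{eq:R}. For the structure, the next lemma is a norm equivalence of the kind used in \cite{Dryja,Pen}. For the fluid, the point is its uniformity in $r$.

\begin{lemma}\label{lem:PS}
For all $g\in\mathbb R^n$, we have $g^TPg\simeq\|g\|_{\kappa_1}^2$ and $g^TSg\simeq\|g\|_{\kappa_2}^2$.
\end{lemma}

\begin{proof}
Since $|g|_0\lesssim|g|_{1/2}$, the summand $1$ in $\kappa_m$ affects only the constants.

Take $u$ from Lemma~\ref{lem:ext} with $\ell=\max\{h,\delta_1\}$. If $\delta_1\le h$, then $u$ vanishes at all interior nodes, and the second sum in $\En_1(u)$ is zero. Otherwise $\ell=\delta_1$, and $\sum_{i\in I}|V_i|u_i^2\lesssim\|u\|^2$ by (G3). In both cases, $g^TPg\le\En_1(u)\lesssim\|g\|_{\kappa_1}^2$.

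Conversely, let $u$ solve \eqref{eq:fv} and put $E=\En_1(u)$. Then $|g|_{1/2}^2\lesssim\|\nabla u\|^2\lesssim E$. By (G2) and \eqref{eq:vol}, the simplices at a wall node have total volume $\lesssim hH^{d-1}$. With (G3), this gives $\|u\|^2\lesssim\delta_1^2E+h|g|_0^2$. Now \eqref{eq:trace} yields
\[
|g|_0^2\lesssim\delta_1E+(hE)^{1/2}|g|_0 .
\]
By Young's inequality, $|g|_0^2\lesssim(h+\delta_1)E$. This completes the proof for $P$.

For $S$, take $v$ from Lemma~\ref{lem:ext} with $\ell=\max\{H,\delta_2\}$. Then $\En_2(v)\lesssim(\ell/\delta_2)^2\|g\|_{1/\ell}^2$. For $\delta_2\ge H$, this is the upper bound. For $\delta_2<H$, the right side is $\lesssim H\delta_2^{-2}|g|_0^2$ by \eqref{eq:inv}. Conversely, every $v$ in \eqref{eq:S} satisfies $|g|_{1/2}^2+\delta_2^{-1}|g|_0^2\lesssim\En_2(v)$ by \eqref{eq:trace}. By (G1), it also satisfies $H|g|_0^2\lesssim\|v\|^2\le\delta_2^2\En_2(v)$.
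\end{proof}

For $\theta>0$, the difference $Q-P$ need not be small. However, it is close to a nonnegative diagonal matrix when the aspect ratio is high.

\begin{lemma}\label{lem:Q}
There is a symmetric matrix $Q_0$ such that, for all $f,g\in\mathbb R^n$,
\[
g^TQ_0g\simeq\|g\|_{\kappa_1}^2,\qquad|f^T(Q-Q_0)g|\lesssim\theta\,r^{-1/2}\,\|f\|_{\kappa_1}\|g\|_{\kappa_1}.
\]
\end{lemma}

\begin{proof}
We use \eqref{eq:fv} at $p'$ to eliminate $u_{p''}$ from \eqref{eq:Q}. This gives $Q=P+\theta(L+G)$ with
\[
(Lg)_p=\sum_q\tau_{p'q'}(u_{p'}-u_{q'}),\qquad(Gg)_p=\delta_1^{-2}|V_{p'}|\,u_{p'},
\]
where $q$ runs over the nodes adjacent to $p$ on $\Gamma$.

\emph{The tangential term.} Summation by parts over the wall edges $pq$ with at least one unknown gives
\[
f^TLg=\sum_{pq}\tau_{p'q'}(f_p-f_q)(u_{p'}-u_{q'}).
\]
By (G4) and \eqref{eq:inv}, $\sum_{pq}\tau_{p'q'}(f_p-f_q)^2\lesssim h|f|_1^2\lesssim r^{-1}|f|_{1/2}^2$. Moreover, $\sum_{pq}\tau_{p'q'}(u_{p'}-u_{q'})^2\le g^TPg$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:PS} yield
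\begin{equation}\label{eq:L}
|f^TLg|\lesssim r^{-1/2}\|f\|_{\kappa_1}\|g\|_{\kappa_1}.
\end{equation}

\emph{The capacity term.} Let $u^q$ solve \eqref{eq:fv} with the $q$-th unit vector as data. Let $\bar u^q$ and $\bar P$ be the solution and the matrix $P$ for the steady problem, in which $\delta_1^{-2}$ is replaced by $0$. Both system matrices are positive definite with nonpositive off-diagonal entries, so their inverses are nonnegative. It follows that
\[
0\le u^q\le\bar u^q,\qquad\sum_q\bar u^q\le1 .
\]
For $p\ne q$ we have $\bar P_{pq}=-\tau_{pp'}\bar u^q_{p'}\le0$, and the row sums of $\bar P$ are nonnegative. Letting $\delta_1\to\infty$ in Lemma~\ref{lem:PS} and using \eqref{eq:inv}, we obtain
\begin{equation}\label{eq:rows}
\sum_{q\ne p}|\bar P_{pq}|\le\bar P_{pp}\lesssim H^{d-2}.
\end{equation}

The entry $G_{pq}=\delta_1^{-2}|V_{p'}|u^q_{p'}\ge0$ can be bounded in two ways. First, it is at most $\delta_1^{-2}|V_{p'}|\bar u^q_{p'}$. Second, the unsteady and steady equations at $p'$ give
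\[
G_{pq}\le\sum_j\tau_{p'j}u_j^q\le\sum_j\tau_{p'j}\bar u_j^q=\bar u^q_{p'}\sum_j\tau_{p'j}\lesssim\tau_{pp'}\bar u^q_{p'},
\]
where we used (G4) and $h\le H$. Together, these bounds show that
\[
0\le G_{pq}\lesssim\min\{1,h^2/\delta_1^2\}\,\tau_{pp'}\bar u^q_{p'}\lesssim h\kappa_1\,\tau_{pp'}\bar u^q_{p'} .
\]
Let $G_0$ be the diagonal part of $G$. Its entries are $\lesssim\kappa_1H^{d-1}$, so $0\le g^TG_0g\lesssim\kappa_1|g|_0^2$. For $p\ne q$, we have $G_{pq}\lesssim h\kappa_1|\bar P_{pq}|$. By \eqref{eq:rows} and the symmetry of $\bar P$, all row and column sums of $G-G_0$ are $\lesssim r^{-1}\kappa_1H^{d-1}$. The same bound then holds for its spectral norm, and hence
\begin{equation}\label{eq:G}
|f^T(G-G_0)g|\lesssim r^{-1}\kappa_1|f|_0|g|_0 .
\end{equation}
The claim follows for $Q_0=P+\theta G_0$ from Lemma~\ref{lem:PS}, \eqref{eq:L} and \eqref{eq:G}.
\end{proof}

\subsection{A Lower Bound for Nonsymmetric Matrices}

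A small skew part does not by itself give a lower bound for the spectral radius that is uniform in $n$; compare Kahan \cite{Kahan}. For example, the strictly upper triangular matrix with entries $1/(j-i)$ is nilpotent. Its skew part is bounded, while its symmetric part has norm of order $\log n$. We therefore also use the decay of the eigenvalues of the symmetric part. The argument is inspired by the determinant methods behind the completeness theorems of Keldysh and Lidskii \cite{GK}. For matrices, $\|\cdot\|$ denotes the spectral norm.

\begin{lemma}\label{lem:mat}
Let $B=A^{1/2}(I+J)A^{1/2}$ be a real $n\times n$ matrix. Here $A$ is symmetric with eigenvalues $a_1\ge\dots\ge a_n>0$, and $J$ is skew-symmetric with $\|J\|\le1/3$. Let $1\le M<n$ and $3a_{M+1}\le t\le a_1$. If $\rho(B)<t$, then
\[
\sum_{i=1}^Ma_i^3\le18\,M\,t^3\log\frac{3a_1}t .
\]
\end{lemma}

\begin{proof}
We may assume $A=\operatorname{diag}(a_1,\dots,a_n)$. Partition $B$ into blocks, with $B_{11}$ of size $M\times M$. Then
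\[
\|B_{11}\|\le\tfrac43a_1,\qquad\|B_{22}\|\le\tfrac49t,\qquad\|B_{12}\|\,\|B_{21}\|\le\tfrac1{27}a_1t .
\]
The function
\[
F(z)=\frac{\det(I-zB)}{\det(I-zB_{22})}=\det\left(I-zB_{11}-z^2B_{12}(I-zB_{22})^{-1}B_{21}\right)
\]
is holomorphic and has no zeros near the disc $|z|\le1/t$. On this disc, the $M\times M$ matrix on the right has norm at most $1+(\frac43+\frac1{15})a_1/t\le3a_1/t$. So $\log F=\sum_{k\ge1}f_kz^k$ has real part at most $M\log(3a_1/t)$ there. Carath\'eodory's coefficient inequality bounds $|f_k|t^{-k}$ by twice this number. Since $f_3=-(\tr B^3-\tr B_{22}^3)/3$, we get
\[
\tr B^3-\tr B_{22}^3\le6Mt^3\log(3a_1/t).
\]
On the other hand, $Z=A^{1/2}JA^{1/2}$ is skew-symmetric, and so
\[
\tr B^3=\tr A^3+3\tr(AZ^2)=\sum_ia_i^3-3\sum_{i,j}a_i^2a_jJ_{ij}^2 .
\]
The same identity holds for $B_{22}$, with indices larger than $M$. We subtract it and use $a_i^2a_j\le a_{\min(i,j)}^3$ and $\sum_jJ_{ij}^2\le1/9$. This gives
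\[
\tr B^3-\tr B_{22}^3\ge\sum_{i\le M}a_i^3\Big(1-6\sum_jJ_{ij}^2\Big)\ge\frac13\sum_{i\le M}a_i^3 .\qedhere
\]
\end{proof}

\subsection{The Convergence Rate}

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, assume {\rm(G1)--(G4)}, and let $R$ be given by \eqref{eq:R}. There are positive constants $c$, $C$ and $r_0$, depending only on the domains and on the constants in these assumptions, such that the following holds for all time steps, all materials and all $\theta\in[0,1]$.
\begin{enumerate}
\item[(i)] For every aspect ratio $r\ge1$, we have $\rho(\Sigma)\le\|\Sigma\|_S\le CR$.
\item[(ii)] If moreover $r\ge r_0\theta^2$, then $\rho(\Sigma)\ge cR$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $B=S^{-1/2}QS^{-1/2}$. Then $\rho(\Sigma)=(\lambda_1/\lambda_2)\rho(B)$ and $\|\Sigma\|_S=(\lambda_1/\lambda_2)\|B\|$. The eigenvalues of the form $\|g\|_{\kappa_1}^2$ relative to $\|g\|_{\kappa_2}^2$ are
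\[
\sigma_j=\frac{\omega_j+\kappa_1}{\omega_j+\kappa_2},\qquad j=1,\dots,n .
\]
Let $X=\kappa_1/\kappa_2$ and $Y=\omega_n/(\omega_n+\kappa_2)$. By Lemma~\ref{lem:weyl} and $H\lesssim1$,
\[
Y\simeq\frac1{1+H\kappa_2}\simeq\frac{\delta_2^2}{\delta_2^2+H^2},\qquad\text{so that}\qquad R\simeq\frac{\lambda_1}{\lambda_2}(X+Y).
\]

(i) Lemma~\ref{lem:Q} gives $|f^TQg|\lesssim\|f\|_{\kappa_1}\|g\|_{\kappa_1}$. With Lemma~\ref{lem:PS}, we obtain $\|B\|\lesssim\max_j\sigma_j\le X+Y$.

(ii) By Lemma~\ref{lem:Q}, we can choose $r_0$ such that $r\ge r_0\theta^2$ implies
\[
|f^T(Q-Q_0)g|\le\tfrac14(f^TQ_0f)^{1/2}(g^TQ_0g)^{1/2}.
\]
The symmetric part of $Q$ then lies between $\frac34Q_0$ and $\frac54Q_0$, and the skew part obeys the displayed bound. Hence $B$ has the form required in Lemma~\ref{lem:mat}, with $A=(B+B^T)/2$. By the min-max principle, the eigenvalues $a_j$ of $A$ are comparable to the $\sigma_j$ arranged in decreasing order.

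For $j\ge n/2$ we have $\omega_j\simeq\omega_n$, and so $\sigma_j\simeq\sigma_n$. Therefore
\begin{equation}\label{eq:tracebound}
\rho(B)\ge\frac1n\tr B=\frac1n\tr A\gtrsim\sigma_n\ge Y .
\end{equation}

It remains to prove $\rho(B)\gtrsim X$. By Lemma~\ref{lem:weyl}, there is a constant $\Lambda_0\ge1$ with $\omega_j\le\Lambda_0j^{1/(d-1)}$. Let $\Lambda\ge\Lambda_0$ be a further constant, which is fixed at the end. Until then, no implied constant depends on it. If $X\le\Lambda$, then $\sigma_n\ge\min\{1,X\}\ge X/\Lambda$. If $\omega_n\le\Lambda\kappa_2$, then $\sigma_n\ge X/(\Lambda+1)$. In both cases, \eqref{eq:tracebound} suffices. We may thus assume
\[
X>\Lambda,\qquad\omega_n>\Lambda\kappa_2 .
\]
Then $\sigma_j$ is nonincreasing in $j$, so $a_j\simeq\sigma_j$. Also, $n>\kappa_2^{d-1}$.

Let $M$ be the number of indices with $\omega_j\le\Lambda\kappa_2$. We have $M<n$ and, by Lemma~\ref{lem:weyl}, $M\lesssim(\Lambda\kappa_2)^{d-1}$. Every $j\le\kappa_2^{d-1}$ satisfies $\omega_j\le\Lambda_0\kappa_2$, and hence $j\le M$ and $a_j\simeq X$. Since $\kappa_2\ge1$, it follows that
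\[
M\ge1,\qquad a_1\simeq X,\qquad\sum_{j\le M}a_j^3\gtrsim\kappa_2^{d-1}X^3 .
\]
Furthermore, $\sigma_{M+1}\le(\Lambda+X)/(\Lambda+1)\le2X/\Lambda$. So there is a constant $C_1$, independent of $\Lambda$, such that $t=C_1X/\Lambda$ satisfies $3a_{M+1}\le t$. If $\Lambda$ is large enough, we also have $t\le a_1$.

Suppose that $\rho(B)<t$. Then Lemma~\ref{lem:mat} gives
\[
\kappa_2^{d-1}X^3\lesssim(\Lambda\kappa_2)^{d-1}\,\frac{X^3}{\Lambda^3}\,(1+\log\Lambda),
\qquad\text{that is,}\qquad1\lesssim\Lambda^{d-4}(1+\log\Lambda).
\]
As $d\le3$, we can fix $\Lambda$ so large that this is false. Then $\rho(B)\ge C_1X/\Lambda$, which completes the proof.
\end{proof}

We now read off what the theorem says about the aspect ratio, the time step and the 1D estimator. Below, $\rho_{\rm 1D}$ is given by \eqref{eq:rho1} with $h_1\simeq h$ and $h_2\simeq H$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, we have $\|\Sigma\|_S\le2C\gamma$ for all $\Delta t$ and all $r\ge1$. If in addition $r\ge r_0\theta^2$, the following holds.
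\begin{enumerate}
\item[(a)] If $\delta_1,\delta_2\le H$, then
\[
\rho(\Sigma)\simeq\frac{\lambda_1\Delta t}{\alpha_2H\,(h+\sqrt{D_1\Delta t})} .
\]
\item[(b)] We have $\rho_{\rm 1D}\lesssim\rho(\Sigma)\lesssim\max\{1,\sqrt{D_1/D_2}\}\,\rho_{\rm 1D}$. If $\delta_1\le\max\{H,\delta_2\}$, then $\rho(\Sigma)\simeq\rho_{\rm 1D}$. If $H\le\delta_2\le\delta_1\le1$, then $\rho(\Sigma)\simeq\sqrt{D_1/D_2}\,\rho_{\rm 1D}$.
\item[(c)] With the relaxation parameter $\Theta=(1+2C\gamma)^{-2}$, which does not depend on $\Delta t$, $h$ or $H$, we have $\|(1-\Theta)I+\Theta\Sigma\|_S\le\sqrt{1-\Theta}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\kappa_1/\kappa_2\le(1+1/\delta_1)/(1+1/\delta_2)\le\max\{1,\delta_2/\delta_1\}$, so $R\le2\gamma$.

(a) Here $\kappa_1\simeq1/(h+\delta_1)\ge1/(2H)$ and $\kappa_2\simeq H/\delta_2^2$. So the first term of $R$ dominates up to a constant, and it has the stated size.

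(b) Lemma~\ref{lem:1d}(c) gives $\rho_{\rm 1D}\simeq(\lambda_1/\lambda_2)\kappa_1/\kappa_2$. Moreover,
\[
\frac{\kappa_2\,\delta_2^2}{\delta_2^2+H^2}\le1+\frac2{H+\delta_2}\le2\kappa_1\max\left\{1,\frac{h+\delta_1}{H+\delta_2}\right\}.
\]
Since $h\le H$, the first two claims follow. In the last case, $\kappa_m\simeq1/\delta_m$ and $R\simeq\lambda_1/\lambda_2$.

(c) The matrix $\tilde B=I+(\lambda_1/\lambda_2)B$ satisfies $x^T\tilde Bx\ge x^Tx$ and $\|\tilde B\|^2\le1/\Theta$. Hence $\|I-\Theta\tilde B\|^2\le1-2\Theta+\Theta$.
\end{proof}

Part (a) describes the effect of the aspect ratio at fixed $H$ and $\Delta t$. While $h\ge\delta_1$, the rate has the size $r\lambda_1\Delta t/(\alpha_2H^2)$, which is linear in both $r$ and $\Delta t$. Once the first cell is thinner than $\delta_1$, the rate saturates at the size $\sqrt{\alpha_1\lambda_1\Delta t}/(\alpha_2H)$. A time step that guarantees convergence can thus be chosen independently of $r$.

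\section{Examples}\label{sec:ex}

We evaluate the formulas with the material data of \cite{MB}. In SI units, $(\lambda,\alpha)$ is $(0.0243,\,1299.5)$ for air, $(0.58,\,4.1908\cdot10^6)$ for water and $(48.9,\,3.4713\cdot10^6)$ for steel. The numbers in this section come from the formulas above, not from simulations.

\begin{table}[ht]
\centering
\caption{Material quotients and the bound $3\gamma$ of Theorem~\ref{thm:cart} for $d=2$.}\label{tab}
\medskip
\begin{tabular}{lllll}
\hline
Case & $\lambda_1/\lambda_2$ & $\sqrt{\alpha_1\lambda_1/(\alpha_2\lambda_2)}$ & $3\gamma$ & $\sqrt{D_1/D_2}$\\
\hline
Air--Steel & $4.97\cdot10^{-4}$ & $4.31\cdot10^{-4}$ & $1.5\cdot10^{-3}$ & $1.15$\\
Water--Steel & $0.0119$ & $0.120$ & $0.36$ & $0.099$\\
Air--Water & $0.0419$ & $3.60\cdot10^{-3}$ & $0.13$ & $11.6$\\
\hline
\end{tabular}
\end{table}

By Table~\ref{tab}, the 2D Cartesian iteration converges for all three pairs, for every time step and aspect ratio. For water and steel, a smaller time step can slow it down. Indeed, by \eqref{eq:limits}, $\rho_{\rm 1D}$ is close to $0.0119$ for very large steps. On fine grids it is close to $\beta$, which approaches $0.120$ for small steps.

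The last column measures the reliability of the 1D formula, by Corollary~\ref{cor}(b). For air and steel, and for water and steel, that formula has the correct order on the unstructured grids of Section~\ref{sec:gen}. For air and water, the additional factor $\sqrt{D_1/D_2}\approx12$ appears when $H\le\delta_2$ and $\delta_1\le1$.

Finally, consider air and steel on the 2D Cartesian grid with $H\le1/10$ and $\Delta t\le40$. For the smoothest mode, $\xi_1\le\pi^2$ and $c_1\ge0.983$. Theorem~\ref{thm:cart}(iii) then gives $0.99\le\mu_1/\rho_{\rm 1D}\le1.03$ for every aspect ratio. This is in line with the close agreement of 1D and 2D rates reported in \cite{MB}. By \eqref{eq:three}, the spectral radius can nevertheless be almost three times larger, which an experiment started from the smoothest mode would not reveal.

\section{Summary and Conclusions}

We have extended the fully discrete analysis of the FVM--FEM Dirichlet--Neumann iteration from one dimension to two and three dimensions with high aspect ratios. On Cartesian grids with multilinear elements, the spectrum is given by \eqref{eq:mu}, and the rate never exceeds $3^{d-1}\gamma$. On Lipschitz polygons and polyhedra with grids satisfying (G1)--(G4), the rate is at most a constant times \eqref{eq:R}. It is also at least a constant times \eqref{eq:R}, for every $r\ge1$ with the first order flux and for $r\ge r_0\theta^2$ with an extrapolated one. In both settings, refining the boundary layer cannot raise the rate beyond a constant times the larger of the conductivity ratio and the effusivity ratio.

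The constants in Theorem~\ref{thm:main} are not explicit, and its lower bound is not proved for extrapolated fluxes at moderate aspect ratios. Convection, temperature dependent coefficients and cell sizes that vary strongly along the wall are not covered by our analysis.

\end{document}
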